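# Fairness and Utilization When Uncertain Demand Is Forecast

Claude

*Autonomous unpublished manuscript*

## Abstract

When a resource is divided among groups with random demand, one notion of fairness asks that people in need be served with the same probability in every group, up to a tolerance $\alpha$. For fractional allocations, Donahue and Kleinberg showed that this costs at most a factor $1/\alpha$ in utilization, and they proved much stronger bounds for exponential, Weibull and power law demand. We determine how far the stronger bounds extend to a planner who sees a correctly calibrated forecast and must be fair given that forecast.

We study $N$ groups with independent, identically distributed demand, so that fairness is free without a forecast. For every distribution with finite positive mean, we find the large-$N$ price of fairness under the worst forecast and budget, up to a universal constant factor. Either this price is bounded independently of $N$ and $\alpha$, or it converges to the general bound $1/\alpha$. Exponential and Weibull demand are of the first kind, although fairness is no longer free. For the Lomax power law with exponent $b$, the price of exact fairness is bounded if $b>3$, is $\Theta((\log N)^{2/3})$ if $b=3$, and is $\Theta(N^{3/b-1})$ if $1<b<3$. For Poisson demand it is exponential in $N$. If forecasts are independent across groups and have monotone likelihood ratios, it is bounded exactly when the tail of demand is $O(x^{-2})$.

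## 1 Introduction

Scarce resources often have to be placed before anyone knows where they will be needed. A planner who stocks several clinics wants the stock to be used, and also wants a patient's chance of treatment not to depend on the clinic. Elzayn et al. (2019) formalized this tension for groups whose numbers of *candidates*, or people in need, are random.

Donahue and Kleinberg (2020) studied the case of known distributions. They call an allocation $\alpha$-fair if a candidate's probability of service differs by at most $\alpha$ between groups. The *Price of Fairness* (PoF) is the largest expected number of candidates that can be served, divided by the largest that can be served $\alpha$-fairly. For fractional allocations they proved three bounds:

- The PoF is at most $1/\alpha$ for arbitrary distributions.
- It equals 1 for rescaled copies of a distribution with positive density, such as exponentials or Weibulls of a common shape.
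- It is at most $NH_N$ for $N$ groups with Lomax power law demand, where $H_N$ is the harmonic number.

The last two bounds are attractive because these families are standard models for records of demand. A planner, however, usually knows more than the record. There may be a storm watch, or an early report of an outbreak. The distribution used in this week's allocation is then a conditional one, and it need not lie in the family that fits the record. The bound $1/\alpha$ still applies. Can the other two be strengthened to assume only that demand follows the given law in the long run?

**The present work: The interaction of fairness and forecasts.** We answer this question for groups with independent demands drawn from one distribution $F$. Without a forecast, the equal split is both fair and optimal, so any price that appears is caused by information. Let $\rho_N(F,\alpha)$ be the largest PoF over all budgets and forecasts.

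We define an explicit index $K(F)$ that compares the upper tail of $F$ with its lower tail. For large $N$, the price $\rho_N$ is within a universal constant factor of $\min(1/\alpha,K(F))$ (Theorem 1). If the index is infinite, then $\rho_N\to1/\alpha$, so knowing $F$ gives no improvement at all on the general bound (Theorem 2). The loss in this case is absolute. With a budget that serves 99% of candidates when the forecast is ignored, a planner who consults it serves at most an $\alpha+o(1)$ fraction. One fixed forecasting rule has this effect, and it can be silent almost all of the time.

We then turn to specific families. Every nonconstant demand has a price above 1 for exact fairness and large $N$ (Theorem 3). The price stays bounded for each exponential or Weibull distribution, and it grows exponentially for Poisson and geometric demand (Theorem 4). For power laws we find its order for all $N$ and $\alpha$ (Theorem 5). The Lomax threshold is $b=3$, so finite variance is not enough, and for $b<3/2$ the price outgrows $NH_N$. Finally, we characterize when the price is bounded under monotone forecasts, for which a higher reading always indicates higher demand (Theorem 6). Appendix A summarizes the rates.

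**Important limitations.** These results limit extensions of the theorems of Donahue and Kleinberg and do not contradict them. We take the worst case over forecasts, and a particular forecast may be harmless. We also require fairness given what the planner knows in each period. A planner content with long-run fairness can ignore the forecast and avoid the growth in $N$, at the cost of knowingly treating groups unequally in particular periods. We measure the difference between these requirements without arguing for either.

## 2 Motivating example

Two clinics share two units of a divisible medicine, and each patient needs one unit. Each week, independently at each clinic, one of two equally likely things happens. In a *routine* week there is one scheduled patient. During a *storm watch* the appointment is cancelled, and with probability $0.1$ the storm hits and brings ten patients. Demand at a clinic is therefore $0$, $1$ or $10$, with probabilities $0.45$, $0.5$ and $0.05$.

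A planner who does not hear about storm watches sends one unit to each clinic. This is exactly fair, and it serves $1.1$ patients per week.

Now suppose that the planner hears the forecast. Expected demand is 1 in either kind of week. But $v\le 2$ units give a patient a service probability of $\min(v,1)$ in a routine week and only $v/10$ during a watch. To equalize these, the planner must send most of the medicine where it will probably go unused.

| Forecast | Probability | Maximum utilization | Fair allocation | Fair utilization |
|---|---|---|---|---|
| Both routine | $1/4$ | $2$ | $(1,1)$ | $2$ |
| One routine, one watch | $1/2$ | $1.1$ | $(2/11,\,20/11)$ | $4/11$ |
| Both watch | $1/4$ | $0.2$ | $(1,1)$ | $0.2$ |

The informed fair planner serves $161/220\approx0.73$ patients per week. At both clinics, the long-run probability of service falls from $0.55$ to about $0.37$.

The damage comes from a warning that pools very high demand with very low demand. With many groups, some group is nearly always under such a warning, and it holds down the service probability of all the others.

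## 3 Formal model and related work

### 3.1 Model detail

Let $F$ be a distribution on $[0,\infty)$ with mean $0<\mu<\infty$, and let $C\sim F$. The service probability obtained from $v$ units, and the amount needed to reach service probability $p$, are

$$q(v)=\frac{\mathbb E\min(C,v)}{\mu},\qquad V(p)=\inf\{v\ge0:q(v)\ge p\}.$$

The function $q$ is continuous, concave and nondecreasing, and $\mathbb E(C-v)^+=\mu(1-q(v))$. For $x\ge0$ we have $V(p)>x$ exactly when $q(x)<p$. In particular, $V(p)=0$ for $p\le0$, and $V(1)\le\infty$ is the top of the support. We write $\mathbb E[X;A]$ for $\mathbb E[X\mathbf 1_A]$ and read $1/0$ as $\infty$.

The demands $C_1,\dots,C_N$ are independent with law $F$. A *forecast* is any random variable $S$ jointly distributed with them. The planner sees $S$ and uses the true conditional distributions. Put

$$m_i=\mathbb E[C_i\mid S],\qquad M=\sum_i m_i,\qquad q_i(v)=\frac{\mathbb E[\min(C_i,v)\mid S]}{m_i},$$

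and define $V_i$ from $q_i$ as above. A group with $m_i=0$ has no candidates. We omit it from the fairness constraint and set $V_i=0$.

Given a budget $R\in\mathbb N$, the planner chooses real $v_i\ge0$, depending on $S$, with $\sum_i v_i\le R$. The choice is *$\alpha$-fair* if $|q_i(v_i)-q_j(v_j)|\le\alpha$ for all $i,j$, almost surely. Let $U_\alpha(S,R)$ be the largest value of $\sum_i\mathbb E\min(C_i,v_i)$ over $\alpha$-fair choices. Thus $U_1$ is the unconstrained optimum. We study

$$\rho_N(F,\alpha)=\sup_{S,R}\frac{U_1(S,R)}{U_\alpha(S,R)},\qquad 0\le\alpha\le1 .$$

For each value of $S$, this is the fractional problem of Donahue and Kleinberg. They show that requiring the whole budget to be spent does not change the optimum. Their general bound, applied to each value of $S$, gives $\rho_N(F,\alpha)\le1/\alpha$.

We will use three elementary facts. First, the equal split is always available to the unconstrained planner, so

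$$N\mu\, q(R/N)\le U_1(S,R)\le\min(R,N\mu).\tag{1}$$

Second, concavity gives $V_i(\lambda p)\le\lambda V_i(p)$ for $0\le\lambda\le1$. Let $0<p<1$ and $T_p=\sum_iV_i(p)$. The common service probability $p\min(1,R/T_p)$ is then affordable, so

$$U_0(S,R)\ge p\,\mathbb E\big[M\min(1,R/T_p)\big].\tag{2}$$

Third, Jensen's inequality and the law of large numbers give, uniformly over forecasts,

$$\mathbb E|M-N\mu|\le\mathbb E\Big|\sum_iC_i-N\mu\Big|=o(N).\tag{3}$$

**Assumptions.** Outside Section 7, our upper bounds allow the forecast to depend on all the demands in any way. Every lower bound uses forecasts that are independent across groups. Demands in those examples therefore remain independent given the forecast, as in the original model.

### 3.2 Related work

Within this model, Mettanant and Fakcharoenphol (2021) bound the PoF for demands with small lower tails. General bounds for convex utility sets are due to Bertsimas et al. (2011) and Cao et al. (2023). Bachmat and Livni Navon (2026) show that max-min fairness can be arbitrarily costly in selection by predicted risk, when one group's risk tail dominates another's. Large prices are also easy to obtain in the present model if each group's distribution can be chosen freely. Here the groups are identical, and the conditional distributions must average to a prescribed $F$. We know of no earlier analysis of this worst case.

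That information can lower welfare goes back at least to Hirshleifer (1971). Myerson (1981) showed that it matters whether an egalitarian rule is applied before or after uncertainty is resolved, and our example is a timing effect of this kind. Manshadi et al. (2023) study ex ante and ex post fairness in rationing. Garg et al. (2019) observe that predictions can make identical groups look different. They prove that refining a predictor only helps when parity is averaged over the predictions, whereas our constraint applies to each realization of the forecast.

Taking the worst case over information structures follows Bergemann and Morris (2013). Choosing that structure is a persuasion problem in the sense of Kamenica and Gentzkow (2011). Our main construction pairs high states with low ones, a pattern studied as *negative assortative disclosure* by Kolotilin et al. (2023). We use this idea but none of their theorems.

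## 4 General bounds on the Price of Fairness with forecasts

### 4.1 PoF determined by one index, up to a constant

Write $C=Q(\xi)$, where $Q$ is the quantile function of $F$ and $\xi$ is uniform on $(0,1)$. The *Lorenz curve* $L(u)=\mu^{-1}\int_0^uQ$ is the share of demand that occurs in the quietest $u$ fraction of periods. It is continuous and convex. For $z\in[0,1]$ let $\ell(z)=P(L(\xi)<z)$, so that $L(\ell(z))=z$. For every event $A$,

$$\mathbb E[C;A]\ge\mu L(P(A)),\qquad\text{and}\qquad\mathbb E[C;L(\xi)<z]=\mu z.\tag{4}$$

For $0<t\le1$, define $Y_t=V(1-L(\xi)/t)$. For $y\ge0$, the event $\{Y_t>y\}$ is the event $\{L(\xi)<t(1-q(y))\}$, so

$$P(Y_t>y)=\ell\big(t(1-q(y))\big).\tag{5}$$

Informally, this is how often a warning of demand above $y$ can be falsely issued, if false warnings may carry only $t$ times the expected excess of demand over $y$. Our index is defined by

$$I_t=\frac{\mathbb EY_t}{\mu}=\frac1\mu\int_0^\infty\ell\big(t(1-q(y))\big)\,dy,\qquad K(F)=\inf\{1/t:\ 0<t\le1,\ tI_t\le1\}.$$

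Convexity of $L$ gives $t\ell(z)\le\ell(tz)\le\ell(z)$, and so $tI_1\le I_t\le I_1$. Hence $K(F)$ is finite exactly when $I_1$ is finite.

**Theorem 1.** *For every $F$ and every $\alpha\in[0,1]$,*

$$\frac1{2\alpha+6/K(F)}\le\liminf_{N\to\infty}\rho_N(F,\alpha)\le\limsup_{N\to\infty}\rho_N(F,\alpha)\le\min\Big(\frac1\alpha,\,5K(F)\Big).$$

Both limits thus lie between $1/8$ and $5$ times $\min(1/\alpha,K(F))$. The proof rests on three lemmas. The first limits how expensive any forecast can make a group.

**Lemma 1.** *For every forecast, every $t\in(0,1]$ and every $B\in(0,\infty]$,*

$$\mathbb E\min\big(V_i(t/2),B\big)\le\frac{t\mu}2+\mathbb E\min(tY_t,B).$$

*Proof.* For $x>0$ let $A_x=\{V_i(t/2)>x\}$. This event is determined by $S$, and on it $q_i(x)<t/2$. Hence

$$2\,\mathbb E[\min(C_i,x);A_x]\le t\,\mathbb E[C_i;A_x],$$

strictly if $P(A_x)>0$. Pointwise, $tC_i\le\min(C_i,x)+t(C_i-x/t)^+$. Combining the two inequalities gives

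$$\mathbb E[\min(C_i,x);A_x]\le t\mu\big(1-q(x/t)\big),\tag{6}$$

again strictly if $P(A_x)>0$.

Let $A_x'=A_x\cap\{C_i\le x\}$. If $P(A_x)>0$, then (4) and (6) give $L(P(A_x'))<t(1-q(x/t))$. By (5), it follows that $P(A_x')\le P(tY_t>x)$. This is also true if $P(A_x)=0$. The rest of $A_x$ contributes

$$\int_0^\infty P(A_x\cap\{C_i>x\})\,dx=\mathbb E\min\big(C_i,V_i(t/2)\big)=\frac t2\,\mathbb Em_i=\frac{t\mu}2 .$$

Integrating $P(A_x)$ over $0<x<B$ proves the lemma. ∎

The second lemma constructs a warning that nearly matches this limit.

**Lemma 2.** *Let $t\in(0,1]$ and $0<B<V(1)$. There is a forecast $Z\in[0,B]$ of a single demand $C$ such that:*

1. *$P(Z>y)\ge\frac12P(Y_t>y)$ for $0\le y<B$.*
2. *Almost surely on $\{Z>0\}$, we have $\mathbb E[C\mid Z]>0$, and the conditional service probability from $v$ units is at most $t+v/Z$.*

*Proof.* Toss a fair coin that is hidden from the planner, and draw $\eta$ uniformly from $(0,1)$. The coin, $\eta$ and $\xi$ are independent. On heads, issue the *true warning* $Z=\min(\eta C,B)$. On tails, issue the *false warning* $Z=\min(Y_t,B)$, computed from the same $\xi$ as $C$. A false warning is therefore highest when demand is lowest. The first property is immediate.

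For $0\le y<B$, integrating over $\eta$ and using (4) gives

$$\mathbb E[C;\text{heads},Z>y]=\tfrac12\mathbb E(C-y)^+=\tfrac\mu2(1-q(y)),$$

$$\mathbb E[C;\text{tails},Z>y]=\tfrac12\mathbb E\big[C;L(\xi)<t(1-q(y))\big]=t\cdot\tfrac\mu2(1-q(y)).$$

The intervals $(y,B]$ determine finite measures on $(0,B]$. So on $\{Z>0\}$,

$$\mathbb E[C\mathbf 1_{\rm tails}\mid Z]=t\,\mathbb E[C\mathbf 1_{\rm heads}\mid Z]\le t\,\mathbb E[C\mid Z].$$

On heads we have $C\ge Z$, so $\min(C,v)\le vC/Z$. On tails we use $\min(C,v)\le C$. Adding the two cases,

$$\mathbb E[\min(C,v)\mid Z]\le(t+v/Z)\,\mathbb E[C\mid Z].$$

It remains to check positivity. If $C=0$, then $L(\xi)=0$ and $Y_t=V(1)>B$, so $Z\in\{0,B\}$. Thus $C>0$ whenever $0<Z<B$. Also, $\mathbb E[C;Z=B]\ge\frac\mu2(1-q(B))>0$. ∎

The third lemma shows how warnings in some groups affect all of them.

**Lemma 3.** *Let $S=(S_1,\dots,S_N)$, where the pairs $(C_i,S_i)$ are i.i.d. Let $t\ge0$, and let $Z_i=z(S_i)\ge0$ for some function $z$. Suppose that whenever $Z_i>0$, we have $m_i>0$ and $q_i(v)\le t+v/Z_i$ for all $v$. Then*

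$$U_\alpha(S,R)\le N\mu\left(\alpha+t+\mathbb E\min\Big(1,\frac R{Z_1+\dots+Z_{N-1}}\Big)\right).$$

*Proof.* Fix a value of $S$ with $M>0$ and an $\alpha$-fair allocation. Let $\tau\le1$ be its smallest service probability. Every group has $v_i\ge(\tau-t)Z_i$, so $\tau\le t+R/\sum_iZ_i$. The conditional utilization of group $j$ is therefore at most

$$m_j\left(\alpha+t+\min\Big(1,\frac R{\sum_{i\ne j}Z_i}\Big)\right).$$

The two factors are independent. Take expectations and sum over $j$. ∎

*Proof of Theorem 1.* For the upper bound, take any $t$ with $tI_t\le1$, and put $T=T_{t/2}$. Lemma 1 with $B=\infty$ gives $\mathbb ET\le\frac32N\mu$. We have

$$\min(1,R/T)\ge\min\Big(1,\frac R{N\mu}\Big)\cdot\frac{N\mu}{N\mu+T}.$$

The last factor lies in $[0,1]$, and its mean is at least $2/5$ by Jensen's inequality. By (2) and (3),

$$U_0(S,R)\ge\big(t/5-o(1)\big)\min(R,N\mu),$$

uniformly in $S$ and $R$. Now (1) gives $\limsup\rho_N\le5/t$, and we take the infimum over $t$.

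For the lower bound we may assume $K(F)>1$. Take $1/K(F)<t\le1$, so that $\mathbb EY_t>\mu/t$. Since $Y_t\le V(1)$, monotone convergence gives a $B<V(1)$ with $\mathbb E\min(Y_t,B)\ge\mu/t$.

In each group independently, with probability $1/2$, reveal the demand and set $Z_i=0$. Otherwise issue the warning $Z_i$ of Lemma 2. The planner is told which of the two happened. Then $\mathbb EZ_i\ge\mu/(4t)$. Take $R=\lceil N\mu/2\rceil$. Lemma 3 and the law of large numbers give

$$U_\alpha\le(\alpha+3t+o(1))N\mu.$$

Serving only the revealed demands gives $U_1\ge(1/2-o(1))N\mu$. Let $t$ decrease to $1/K(F)$. ∎

### 4.2 PoF either bounded or tending to $1/\alpha$

When the index is infinite, the constant factor in Theorem 1 can be removed.

**Theorem 2.** *(a) If $K(F)<\infty$, then $\sup_N\rho_N(F,0)<\infty$.*

*(b) If $K(F)=\infty$, then $\rho_N(F,\alpha)\to1/\alpha$ for every $\alpha\in[0,1]$. Moreover, for each $\delta\in(0,1)$ there is one forecasting rule that gives no information with probability $1-\delta$ and has the following property. When it is applied independently in each group,*

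$$\limsup_{N\to\infty}\frac{U_\alpha(S,rN)}{N\mu}\le\alpha\qquad\text{for all }r\in\mathbb N\text{ and }\alpha\in[0,1].$$

Part (a) needs an upper bound that holds for every $N$. For the rest of the paper, fix $\beta\in(0,1)$ with $L(1-\beta)>0$, and put $B_N=2N\mu/\beta$.

**Lemma 4.** *Let $t\in(0,1]$. If a forecast satisfies $\mathbb E\min(V_i(t/2),B_N)\le2\mu$ for all $i$, then for every budget,*

$$\frac{U_1(S,R)}{U_0(S,R)}\le\frac4{\beta L(1-\beta)\,t}.$$

*Proof.* Let $G$ be the event $\sum_i\min(V_i(t/2),B_N)<B_N$. By Markov's inequality, $P(G)\ge1-\beta$. On $G$ we have $T_{t/2}<B_N$. Since $G$ is determined by $S$, (4) gives

$$\mathbb E[M;G]=\sum_i\mathbb E[C_i;G]\ge N\mu L(1-\beta).$$

By (2),

$$U_0\ge\frac t2\min(1,R/B_N)\,N\mu L(1-\beta)\ge\frac{t\beta L(1-\beta)}4\min(R,N\mu).$$

Compare this with (1). ∎

*Proof of Theorem 2.* For (a), take $t$ with $tI_t\le1$ and apply Lemmas 1 and 4.

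For (b), every $Y_t$ has infinite mean. The rule picks an integer $n\ge1$ with probability $\delta2^{-n}$, independently of demand, and otherwise stays silent. It announces $n$ together with the warning of Lemma 2 for parameter $1/n$. The cap $B$ is chosen so that this warning has mean at least $2^n$.

Fix $t>0$. Let $Z_i$ be the warning in group $i$ if its announced integer is at least $1/t$, and let $Z_i=0$ otherwise. Lemma 3 applies, and $\mathbb EZ_i=\infty$. Hence $(Z_1+\dots+Z_{N-1})/N\to\infty$ almost surely, and the upper limit in the theorem is at most $\alpha+t$. The rule does not depend on $t$, so we may let $t\to0$.

Finally, $U_1(S,rN)\ge N\mu q(r)$ by (1), and $q(r)\to1$ as $r\to\infty$. Together with $\rho_N\le1/\alpha$, this proves $\rho_N\to1/\alpha$. ∎

## 5 PoF for specific families of distributions

### 5.1 PoF greater than 1 whenever demand is uncertain

No uncertain demand keeps a price of 1 under all forecasts. It is enough that some groups can be predicted and others cannot.

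**Theorem 3.** *If $F$ is not a point mass, then $\liminf_N\rho_N(F,0)>1$.*

*Proof.* Choose $\theta\in(0,1)$ with $P(C<\theta\mu)>0$. Then $q(\theta\mu)<\theta$, so $V(\theta)>\theta\mu$. Since $V$ is continuous on $[0,1)$, some $\tau\in(0,\theta)$ satisfies

$$\theta\tau\mu+(1-\theta)V(\tau)>\theta\mu.\tag{7}$$

Reveal the demands of the first $\lfloor\theta N\rfloor$ groups and nothing else, and take $R=\lceil\theta N\mu\rceil$. Serving only those groups gives $U_1\ge(\theta-o(1))N\mu$.

A common service probability $\tau$ costs $\tau C_i$ in a revealed group and $V(\tau)$ in any other. By (7), the total exceeds $R$ with probability tending to 1. Together with (3), this gives $U_0\le(\tau+o(1))N\mu$. The lower limit is therefore at least $\theta/\tau$. ∎

### 5.2 PoF bounded for exponential and Weibull distributions

For an exponential distribution, $V(\tau)=-\mu\ln(1-\tau)$, and (7) holds with $\theta=2/3$ and $\tau=0.575$. Also, $L(u)\ge u^2/2$ and $1-q(y)=e^{-y/\mu}$. These give $I_t\le2\sqrt{2t}$, and so $K(F)\le2$. Therefore

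$$1.15<\liminf_N\rho_N(F,0)\le\limsup_N\rho_N(F,0)\le10.$$

For a Weibull distribution with shape $k$, the quantile $Q(u)$ is at least a constant times $u^{1/k}$. Hence $\ell(z)=O(z^{k/(k+1)})$. Since $1-q(y)$ decays faster than every power, $I_1$ is finite and the price is bounded in $N$.

There is no bound that covers all shapes. Normalize $\mu=1$ and let $k\to0$. Then $C=E^{1/k}/\Gamma(1+1/k)$, with $E$ a standard exponential, tends to 0 in probability. Thus $q(y)\to0$ for each $y$, and $L(u)\to0$ for each $u<1$. By Fatou's lemma $I_t\to\infty$ for each $t$, and so $K(F)\to\infty$.

### 5.3 PoF exponential in $N$ for Poisson and geometric distributions

Periods with no demand can be added to a warning without changing the service probability under that warning. This makes common models of counts behave very differently from their continuous counterparts.

**Theorem 4.** *Let $F$ be a distribution on $\{0,1,2,\dots\}$ with unbounded support and all moments finite. Suppose that $p_+=P(C>0)<1$. Then $\rho_N(F,0)=p_+^{-N+o(N)}$.*

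*Proof.* For the lower bound, warn group $i$ exactly when $C_i=0$ or $C_i>B$. Under a warning, $q_i(v)\le v/B$. Apply Lemma 3 with $t=0$ and $R=N$, taking $Z_i=B$ under a warning and $Z_i=0$ otherwise. It gives $U_0\le N\mu(p_+^{N-1}+N/B)$. By (1), $U_1\ge Np_+$. Letting $B\to\infty$ shows that $\rho_N\ge p_+^{2-N}/\mu$.

For the upper bound, fix $\delta>0$ and put $t=e^{-\delta N}$. For any forecast and any fixed $k$, inequality (6) with $x=1$ gives

$$P\big(V_i(t/2)>1,\ C_i\ge1\big)\le t\mu(1-q(1/t))=O(t^k).$$

Choose $k$ with $e^{-\delta k}<p_+$, and let $G$ be the event that $V_i(t/2)\le1$ for all $i$. For large $N$, the probability that $G$ holds and every $C_i\ge1$ is at least $p_+^N-O(Nt^k)\ge p_+^N/2$. Hence $\mathbb E[M;G]\ge Np_+^N/2$.

On $G$ we have $T_{t/2}\le N$, so (2) gives $U_0\ge tp_+^N\min(R,N)/4$. By (1),

$$\rho_N\le4\max(1,\mu)\,e^{\delta N}p_+^{-N}.$$

Since $\delta$ is arbitrary, the theorem follows. ∎

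## 6 PoF has a threshold for power law distributions

From here on, $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $F$.

**Theorem 5.** *Suppose that $1-F(x)\asymp(1+x)^{-b}$ for $x\ge0$ and $L(u)\asymp u^\gamma$ for $u\in[0,1]$, where $b>1$ and $\gamma\ge1$. For all $N\ge3$ and $\alpha\in[0,1]$,*

$$\rho_N(F,\alpha)\asymp\min(1/\alpha,h_N),\qquad h_N=\begin{cases}N^{(1+\gamma)/b-1}&b<1+\gamma,\\(\ln N)^{\gamma/b}&b=1+\gamma,\\1&b>1+\gamma.\end{cases}$$

The Lomax distribution has $1-F(x)=(1+x)^{-b}$. Near zero, $Q(u)\sim u/b$, so $\gamma=2$ and the threshold is $b=3$. A Pareto distribution on $[1,\infty)$ has $\gamma=1$ and threshold $b=2$. Two power laws with the same upper tail can thus fall on opposite sides of Theorem 2.

Put $\kappa=(b-1)/\gamma$, so that $b/\gamma=\kappa+1/\gamma$. We have $1-q(y)\asymp(1+y)^{1-b}$ and $\ell(z)\asymp z^{1/\gamma}$. By (5),

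$$P(Y_t>y)\asymp t^{1/\gamma}(1+y)^{-\kappa}.\tag{8}$$

If $\kappa>1$, then $I_1<\infty$ and Theorem 2(a) proves the claim. The next two lemmas treat $\kappa\le1$. Note that $h_N^{b/\gamma}$ equals $N^{1-\kappa}$ if $\kappa<1$, and equals $\ln N$ if $\kappa=1$.

**Lemma 5.** *If $\kappa\le1$, then $\rho_N(F,0)\lesssim h_N$.*

*Proof.* Let $t=c/h_N$ with $0<c\le1$. By (8),

$$\mathbb E\min(tY_t,B_N)\lesssim t^{1+1/\gamma}\int_0^{B_N/t}(1+y)^{-\kappa}\,dy.$$

If $\kappa<1$, this is $\lesssim t^{b/\gamma}N^{1-\kappa}=c^{b/\gamma}$. If $\kappa=1$, it equals $t^{b/\gamma}\ln(1+B_N/t)\lesssim c^{b/\gamma}(1+\ln(1/c))$. In both cases a small constant $c$ makes the expectation at most $\mu$. Now apply Lemmas 1 and 4. ∎

**Lemma 6.** *If $\kappa\le1$, some forecast has $U_\alpha(S,N)\lesssim N(\alpha+1/h_N)$.*

*Proof.* Put $t=1/h_N$ and $B=N/t$. Give each group the warning of Lemma 2, independently. Let $\Sigma=Z_1+\dots+Z_{N-1}$. By Lemma 3, it suffices to prove

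$$\mathbb E\min(1,N/\Sigma)\lesssim t.\tag{9}$$

Lemma 2 and (8) give $P(Z_i>y)\gtrsim t^{1/\gamma}y^{-\kappa}$ for $1\le y<B$.

Suppose first that $\kappa<1$. For $t<s<1$, the event $N/\Sigma>s$ requires that none of the $N-1$ warnings exceed $N/s$. So, for a constant $c>0$,

$$P(N/\Sigma>s)\le\exp\big(-cN^{1-\kappa}t^{1/\gamma}s^\kappa\big)=\exp\big(-c(s/t)^\kappa\big).$$

Integrating over $s$ bounds the left side of (9) by $t+t\int_1^\infty e^{-cx^\kappa}dx$.

Suppose now that $\kappa=1$. The variable $\min(Z_i,\sqrt N)$ has mean $a\gtrsim t^{1/\gamma}\ln N=1/t$ and variance at most $a\sqrt N$. Chebyshev's inequality, applied to these truncated variables, gives

$$P\big(\Sigma<(N-1)a/2\big)\le\frac{4\sqrt N}{(N-1)a}\lesssim t.$$

Outside this event, $N/\Sigma\le3/a\lesssim t$. This proves (9). ∎

By (1), $U_1(S,N)\ge N\mu q(1)$ for every forecast, so Lemma 6 gives $\rho_N\gtrsim\min(1/\alpha,h_N)$. Lemma 5 and the bound $\rho_N\le1/\alpha$ give the reverse inequality. This completes the proof of Theorem 5.

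## 7 PoF under monotone forecasts bounded exactly for $O(x^{-2})$ tails

The warnings of Lemma 2 are especially likely in quiet periods. One might suspect that the loss disappears if a warning always points toward higher demand. This restriction removes the role of the lower tail, but heavy upper tails remain costly.

Call $S=(S_1,\dots,S_N)$ *monotone* if the pairs $(C_i,S_i)$ are independent, each $S_i$ is real, and the law of $C_i$ given $S_i=s$ increases with $s$ in the likelihood ratio order. That is, for $s<s'$ and $c<c'$, the conditional densities with respect to a common measure satisfy

$$g_s(c)g_{s'}(c')\ge g_s(c')g_{s'}(c).$$

Let $\rho_N^{\rm mon}$ be the worst price over budgets and monotone forecasts.

**Theorem 6.** *(a) If $1-F(x)=O(x^{-2})$, then $\sup_N\rho_N^{\rm mon}(F,0)<\infty$. Otherwise $\rho_N^{\rm mon}(F,\alpha)\to1/\alpha$ for every $\alpha\in[0,1]$.*

*(b) If $1-F(x)\asymp(1+x)^{-b}$ with $1<b<2$, then $\rho_N^{\rm mon}(F,\alpha)\asymp\min(1/\alpha,N^{2/b-1})$ for all $N\ge3$ and $\alpha\in[0,1]$.*

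*Both lower bounds hold with a one-bit forecast for each group.*

Let $D=\sup_{x>0}x\,\mathbb E(C-x)^+$. The tail condition in (a) is equivalent to $D<\infty$. One direction follows by integrating the tail, and the other from $\mathbb E(C-x)^+\ge x(1-F(2x))$.

Fix one group, and write $m_s$, $q_s$ and $V_s$ for its conditional quantities at signal $s$. The likelihood ratio order implies stochastic dominance (Shaked and Shanthikumar 2007), and it is preserved when the densities are weighted by $c$. For $x>0$, the value $q_s(x)$ is the mean of the nonincreasing function $\min(1,x/c)$ under the weighted law. This gives two facts:

- **(M1)** $m_s$ and $\mathbb E[\min(C,x)\mid s]$ are nondecreasing in $s$.
- **(M2)** $q_s(x)$ is nonincreasing in $s$ where $m_s>0$, so $V_s(p)$ is nondecreasing in $s$.

**Lemma 7.** *Let $\bar m=\mu L(1-\beta)$. Every monotone forecast satisfies $\mathbb EV_i(1/4)\le4D/(\beta\bar m)$.*

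*Proof.* For $k\ge0$, let $G_k$ be the set of signals with $2^k\bar m\le m_s<2^{k+1}\bar m$. Any $s,s'\in G_k$ satisfy $q_{s'}\ge q_s/2$. This follows from (M2) if $s'\le s$, and from (M1) if $s'>s$. Hence $V_{s'}(1/4)\le V_s(1/2)$.

For nonempty $G_k$, put $x_k=\sup_{s\in G_k}V_s(1/4)$. Then $q_s(x_k)\le1/2$ throughout $G_k$, and so

$$2^k\bar m\,P(G_k)\le\mathbb E[C_i;G_k]\le2\,\mathbb E(C-x_k)^+.$$

Multiplying by $x_k$ gives $\mathbb E[V_i(1/4);G_k]\le2^{1-k}D/\bar m$. Summing over $k$, the set $G=\{s:m_s\ge\bar m\}$ contributes at most $4D/\bar m$.

We have $\mathbb E[C_i;G^c]<\bar m$, so (4) gives $P(G)\ge\beta$. The set $G$ is closed upward by (M1), and $V_s(1/4)$ is nondecreasing by (M2). Therefore

$$\mathbb EV_i(1/4)\le\mathbb E[V_i(1/4)\mid G]\le\frac{4D}{\beta\bar m}.\qquad∎$$

**Lemma 8.** *Let $0<d<V(1)$ and $t\in(0,1]$. Consider an alarm that sounds whenever $C>d$, and that is also triggered independently of demand with probability $\varepsilon=t(1-q(d))$. This forecast is monotone. Given an alarm, the conditional mean is positive and the service probability is at most $t+v/d$.*

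*Proof.* The probability of the alarm event $A$ is nondecreasing in demand, which gives the likelihood ratio order. Also,

$$\mathbb E[C;A,\ C\le d]\le\varepsilon\mu=t\,\mathbb E(C-d)^+\le t\,\mathbb E[C;A],$$

and $\mathbb E(C-d)^+>0$. On $\{C>d\}$ we have $\min(C,v)\le vC/d$. Adding the two contributions proves the bound. ∎

*Proof of Theorem 6.* (a) Suppose that $D<\infty$. For $t\le1/2$ we have $V_i(t/2)\le2tV_i(1/4)$. By Lemma 7, a small $t$ depending only on $F$ satisfies the hypothesis of Lemma 4.

Suppose instead that $D=\infty$. Fix $t\in(0,1]$ and $r\in\mathbb N$, and choose $d$ with $td(1-q(d))\ge r/t$. Use the alarm of Lemma 8 in every group, with $Z_i=d$ on an alarm and $Z_i=0$ otherwise. Then $\mathbb EZ_i\ge r/t$, so Lemma 3 gives

$$U_\alpha(S,rN)\le(\alpha+2t+o(1))N\mu.$$

By (1), $\liminf\rho_N^{\rm mon}\ge q(r)/(\alpha+2t)$. Let $t\to0$ and $r\to\infty$.

(b) For the upper bound, the event $A_x=\{V_i(t/2)>x\}$ is closed upward in the signal by (M2). Then (M1) gives $\mathbb E[\min(C_i,x);A_x]\ge\mu q(x)P(A_x)$. Combining this with (6), for $x\ge\mu$,

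$$P(A_x)\le\frac{t(1-q(x/t))}{q(\mu)}\lesssim t^bx^{1-b}.$$

Hence $\mathbb E\min(V_i(t/2),B_N)\le\mu+O(t^bN^{2-b})$. Lemma 4 applies with $t$ equal to a small constant times $N^{1-2/b}$.

For the lower bound, put $t=N^{1-2/b}$, $B=N/t$ and $a=(b-1)/2$. Note that $tB^{-2a}=1/N$. Give group $i$ the alarm of Lemma 8 with a publicly announced threshold $d_i=2B\eta_i^{1/a}$. The $\eta_i$ are uniform on $(0,1)$ and independent of each other and of demand. Let $Z_i=d_i$ on an alarm, and $Z_i=0$ otherwise. For $1\le y\le B$,

$$P(Z_i>y)\ge P(y<d_i\le2y)\cdot t(1-q(2y))\gtrsim(y/B)^a\,ty^{-2a}=\frac{(B/y)^a}N.$$

Let $\Sigma=Z_1+\dots+Z_{N-1}$ and take $y=N/s$. As in Lemma 6, we get $P(N/\Sigma>s)\le\exp(-c(s/t)^a)$ for $t<s<1$. Thus (9) holds, and Lemma 3 gives $U_\alpha(S,N)\lesssim N(\alpha+t)$.

This utilization is an average over the thresholds, so some fixed choice of thresholds satisfies the same bound. That choice is a monotone one-bit forecast, and it has $U_1(S,N)\gtrsim N$ by (1). ∎

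## 8 Conclusion

For identical independent groups, we have characterized the demand distributions that keep the price of fairness bounded whatever the planner learns before allocating. For all other distributions, the bound $1/\alpha$ of Donahue and Kleinberg is the best possible as the number of groups grows. These include their power laws with $b\le3$. A low price computed from the long-run distribution of demand therefore need not predict the price paid from week to week.

Several questions remain. The constants in Theorem 1 are not optimized, and for exponential demand we have only placed the large-$N$ price between $1.15$ and $10$. It would be useful to have a similar index for groups with different distributions. One could also require fairness over windows of several periods, and ask how long a window must be before the loss disappears.

## Appendix A: Summary table

The table gives the worst price of exact fairness for $N$ independent groups with one fixed demand distribution. Implied constants depend on that distribution.

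| Demand | No forecast | Monotone forecasts | All forecasts |
|---|---|---|---|
| Exponential or Weibull | $1$ | $\Theta(1)$ | $\Theta(1)$, above 1 for large $N$ |
| Poisson, or geometric on $\{0,1,\dots\}$ | $1$ | $\Theta(1)$ | $P(C>0)^{-N+o(N)}$ |
| Lomax, $b>3$ | $1$ | $\Theta(1)$ | $\Theta(1)$, above 1 for large $N$ |
| Lomax, $b=3$ | $1$ | $\Theta(1)$ | $\Theta((\log N)^{2/3})$ |
| Lomax, $2\le b<3$ | $1$ | $\Theta(1)$ | $\Theta(N^{3/b-1})$ |
| Lomax, $1<b<2$ | $1$ | $\Theta(N^{2/b-1})$ | $\Theta(N^{3/b-1})$ |
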